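\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\boldsymbol{j}}

\title{Traps of the Douglas--Rachford Algorithm in Product Spaces:\\ An Angle Criterion and the Role of Matroids}
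\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every fixed point of the Douglas--Rachford algorithm yields a solution, but on a combinatorial problem the iterates may hover forever around a point that is not fixed. We determine when this happens stably for small relaxation parameters. For a finite set and an affine subspace, an equilibrium traps the algorithm if and only if the convex hull of its nearest points leaves the subspace at an angle of at least $45^\circ$. For Boolean problems in a product space, we deduce that no spurious trap exists when the constraints are generalized matroids. This covers NP-complete problems such as exact cover and generalized Sudoku, with no assumption on their convex relaxation. The class is maximal: any other Boolean constraint, together with cardinality constraints, produces a spurious trap in a solvable problem. Finally, we give an exact cover problem for which Campoy's reformulation, with the affine set merged into the diagonal, is free of spurious traps, while every other order of the sets and Pierra's reformulation have one.

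\paragraph{\small Keywords} Douglas--Rachford algorithm $\cdot$ Product space reformulation $\cdot$ Nonconvex feasibility problem $\cdot$ Generalized matroid $\cdot$ Differential inclusion
\paragraph{\small MSC\,2020:} 65K10 $\cdot$ 90C26 $\cdot$ 90C27 $\cdot$ 05B35 $\cdot$ 34A60
\end{abstract}

\section{Introduction}

Many combinatorial problems can be written as
\begin{equation}\label{prob}
\text{Find } x\in C_1\cap C_2\cap\cdots\cap C_r,
\end{equation}
where each set is finite or affine and is easy to project onto. A successful heuristic for \eqref{prob} moves to a product space, where only two sets $B$ and $K$ remain, and runs the \emph{Douglas--Rachford (DR) algorithm} there; see \cite{ABT14,ACT20,ERT07,GE08}. Its advantage over alternating projections is usually attributed to the fact that all of its fixed points yield solutions.

This explanation is incomplete. The projector onto a finite set is discontinuous, so the algorithm can alternate among several points of $B$ whose \emph{average} lies in $K$. That average solves only the convex relaxation, yet the iterates may stay near one place forever. We call such a place a \emph{spurious trap} if it is stable, uniformly for small relaxation parameters. The question is which problems, and which formulations, have spurious traps.

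The second half of the question is raised by an experiment of Campoy \cite{Campoy}. His reformulation removes one factor from Pierra's product space \cite{Pierra} by merging one of the sets with the diagonal. On Sudoku puzzles it worked well when the merged set was the affine set of clues, and rarely succeeded for any other choice \cite[Remark~6.1]{Campoy}.

The existing theory for finite sets does not address these questions. Local results describe the algorithm near its fixed points \cite{BN14,TL20}. Global results are available when the other set is a half-space \cite{ABT16}, and for a hyperplane and two points \cite{BDL19}. The limit of small relaxation parameters was promoted by Elser \cite{Elser18}. It has recently been studied by Krishan Lal \cite{Lal}, who treats the flow near solutions and its sliding along interfaces between two cells. Spurious traps lie away from the solutions, typically where many cells meet.

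In this work we first characterize the traps for a finite set $B$ and an affine subspace $K$ with direction $L$ (Theorem~\ref{t:angle}). Let $q=P_K(y)$ and let $F$ be the convex hull of the points of $B$ nearest to $y$. Then $y$ is a trap if and only if
\begin{equation*}
q\in F\qquad\text{and}\qquad \|P_L(b-q)\|\le\|P_{L^\perp}(b-q)\|\quad\text{for all } b\in F.
\end{equation*}
That is, $F$ must leave $K$ at an angle of at least $45^\circ$. No genericity is assumed. Moreover, every stable set whose projection onto $K$ is small contains a trap (Theorem~\ref{t:sets}), so the criterion also governs small cycles and other small attractors.

Our main result evaluates this criterion for Boolean problems. If the constraints are \emph{generalized matroids}, then the angle is less than $45^\circ$ at every fractional equilibrium, however many constraints there are (Theorem~\ref{t:matroid}). Hence the algorithm can settle stably only at solutions. This holds for all exact cover problems, and in particular for the formulation of Sudoku that succeeded in \cite{Campoy}. Conversely, every Boolean constraint that is not a generalized matroid creates a spurious trap in a solvable problem (Theorem~\ref{t:converse}). Thus matroids, which are known to delimit the success of the greedy algorithm, also delimit the absence of stalling in the DR algorithm. Finally, among the $r+1$ product space formulations of an exact cover problem considered in \cite{Campoy}, only the one that merges the affine set enjoys this guarantee (Theorem~\ref{t:order}).

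These results concern small relaxation parameters. They do not assert global convergence, since cycles of large amplitude are not excluded. The proofs borrow two classical arguments: the monotonicity of the Frank--Wolfe method and of fictitious play \cite{FW56,MS96}, and Novikoff's bound for the perceptron \cite{Novikoff} (see also \cite{BL70}). The angle criterion plays a role similar to that of the sign conditions for the stability of relay systems \cite{Anosov}.

The paper is structured as follows. Section~\ref{s:prelim} fixes the definitions and proves a stability test. Section~\ref{s:traps} contains the angle criterion. Boolean problems are classified in Section~\ref{s:bool}, and the order of the sets is studied in Section~\ref{s:order}.

\section{Preliminaries}\label{s:prelim}

Throughout, $X$ is a finite-dimensional Hilbert space and $B,K\subseteq X$ are nonempty and closed. We write $d_B$ for the distance function and $P_B$ for the set-valued projector.

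\subsection{Sequences and traps}

A \emph{DR sequence} with parameter $\lambda\in{]0,1]}$ is any sequence generated by
\begin{equation}\label{it:x}
p_k\in P_K(x_k),\qquad z_k\in P_B(2p_k-x_k),\qquad x_{k+1}=x_k+\lambda(z_k-p_k).
\end{equation}
Ties may be broken arbitrarily. The point $p_k$ is called the \emph{shadow} of $x_k$.

\begin{definition}[Traps]\label{d:trap}
A nonempty compact set $S\subseteq X$ is \emph{trapping} if for every $\delta>0$ there is $\eta>0$ such that all DR sequences with $\lambda\le\eta$ and $d_S(x_0)\le\eta$ satisfy $d_S(x_k)\le\delta$ for all $k$. A point $\bar x$ is a \emph{trap} if $\{\bar x\}$ is trapping. A trap is \emph{spurious} if, for some $\eta>0$, none of these sequences has any $p_k$ or $z_k$ in $B\cap K$.
\end{definition}

\subsection{The flow}

Suppose that $K$ is an affine subspace, and set $L:=K-K$. Define
\begin{equation*}
R:=P_L-P_{L^\perp},\qquad W(v):=\ip{v}{Rv}=\|P_Lv\|^2-\|P_{L^\perp}v\|^2.
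\end{equation*}
The map $x\mapsto y:=2P_K(x)-x$ is an affine isometry with linear part $R$, and $P_K(y)=P_K(x)$. Whenever $K$ is affine we work in the variable $y$, to which Definition~\ref{d:trap} carries over. Iteration \eqref{it:x} becomes
\begin{equation}\label{it:y}
p_k=P_K(y_k),\qquad z_k\in P_B(y_k),\qquad y_{k+1}=y_k+\lambda R(z_k-p_k).
\end{equation}
Let $F(y):=\conv P_B(y)$. A \emph{trajectory} is a locally Lipschitz curve $y(\cdot)$ such that
\begin{equation}\label{flow}
\dot y=R(b-p),\qquad b\in F(y),\qquad p=P_K(y),
\end{equation}
almost everywhere. A point $y$ is an \emph{equilibrium} if $P_K(y)\in F(y)$.

\begin{fact}\label{f:euler}
Let $(y^n_k)_{0\le k\le k_n}$ be DR sequences in a fixed bounded set, with parameters $\lambda_n\to0$ and $k_n\lambda_n\to T\in[0,+\infty]$. Then the polygonal curves through the points $(k\lambda_n,y_k^n)$ have a subsequence converging, uniformly on bounded intervals, to a trajectory of duration $T$.
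\end{fact}
\begin{proof}
The right-hand side of \eqref{flow} is upper semicontinuous with nonempty compact convex values. See, e.g., \cite[Chapter~2, \S7]{Filippov}.
\end{proof}

The function $\varphi(y):=\sup_{c\in B}\big(\ip{c}{y}-\frac12\|c\|^2\big)$ is finite and convex, and $F(y)\subseteq\partial\varphi(y)$.

\begin{lemma}\label{l:identities}
Let $\bar y\in X$ and $q:=P_K(\bar y)$. Along any trajectory, almost everywhere,
\begin{align}
\frac{d}{dt}\Big(\varphi(y)-\ip{q}{y}+\tfrac12\|p-q\|^2\Big)&=W(b-q)-\|p-q\|^2,\label{id1}\\
\frac{d}{dt}\,\tfrac12W(y-\bar y)&=\ip{y-\bar y}{b-q}-\|p-q\|^2.\label{id2}
\end{align}
\end{lemma}
\begin{proof}
Since $b(t)\in\partial\varphi(y(t))$, the function $s\mapsto\varphi(y(s))-\ip{b(t)}{y(s)}$ is minimized at $s=t$. Hence $\frac{d}{dt}\varphi(y)=\ip{b}{\dot y}$ almost everywhere. Put $\beta:=b-q$ and $\pi:=p-q=P_L(y-\bar y)$. Then $\dot y=R\beta-\pi$ and $\dot\pi=P_L\beta-\pi$, and both identities follow by substitution.
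\end{proof}

The next test passes from the flow to the algorithm over an infinite time horizon.

\begin{lemma}[Stability test]\label{l:test}
Let $\Omega$ be a closed ball of positive radius centered at $\bar y$, and let $V:\Omega\to[0,+\infty[$ be continuous with $V(\bar y)=0$. Suppose that, for some constant $C$, the following hold.
\begin{enumerate}
\item Along every trajectory $y:[0,T]\to\Omega$, the function $V$ is nonincreasing and $\int_0^TV(y(t))\,dt\le C$.
\item If $\varepsilon,\eta\in{]0,1]}$ and a DR sequence with $\lambda\le\eta$ and $\|y_0-\bar y\|\le\eta$ satisfies $y_j\in\Omega$ and $V(y_j)\le\varepsilon$ for all $j\le k$, then $\|y_k-\bar y\|\le C(\sqrt\varepsilon+\eta)$.
\end{enumerate}
Then $\bar y$ is a trap.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. We claim that, for $\eta$ small, every DR sequence with $\lambda\le\eta$ and $\|y_0-\bar y\|\le\eta$ satisfies $V(y_k)\le\varepsilon$ until it first leaves $\Omega$. Otherwise there are sequences $(y^n_k)_{k\le k_n}$ in $\Omega$ with $\lambda_n\to0$, $y_0^n\to\bar y$ and $V(y^n_{k_n})>\varepsilon$.

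If $k_n\lambda_n$ has a bounded subsequence, Fact~\ref{f:euler} gives a trajectory in $\Omega$ from $\bar y$ to a point with $V\ge\varepsilon$. This contradicts (i). If $k_n\lambda_n\to\infty$, fix $T>C/\varepsilon$ and apply Fact~\ref{f:euler} to the last $\lceil T/\lambda_n\rceil$ steps. The limit has $V\ge\varepsilon$ at time $T$, hence on all of $[0,T]$, which again contradicts (i).

By the claim and (ii), $\|y_k-\bar y\|\le C(\sqrt\varepsilon+\eta)$ until the sequence leaves $\Omega$. Steps taken from $\Omega$ have length $O(\eta)$. Therefore, for small $\varepsilon$ and $\eta$, the sequence never leaves $\Omega$.
\end{proof}

\subsection{Matroids}

We write $\one_e$ for a standard basis vector and $\one_I:=\sum_{e\in I}\one_e$.

\begin{definition}\label{d:matroid}
A nonempty set $C\subseteq\{0,1\}^I$ is a \emph{generalized matroid} if, for every edge $[u,v]$ of $\conv C$, the vector $v-u$ has the form $\pm\one_e$ or $\one_e-\one_f$. It is a \emph{delta-matroid} if the endpoints of every edge differ in at most two coordinates.
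\end{definition}

These notions are usually introduced by exchange axioms \cite{Bouchet,Tardos}. Their description by edges goes back to \cite{GGMS} (see also \cite[Section~17]{Fujishige}), and it is the only one we use.

\begin{example}\label{ex:matroids}
The bases of a matroid form a generalized matroid, and so do its independent sets \cite[Theorem~40.6]{Schrijver}. The same is true of every \emph{cardinality constraint} $\{x\in\{0,1\}^I: k\le\sum_ex_e\le k'\}$, and of Cartesian products of generalized matroids. Parity checks, and clauses with arbitrary signs, are delta-matroids.
\end{example}

\section{Traps for a finite set and an affine subspace}\label{s:traps}

In this section $B$ is finite and $K$ is an affine subspace.

\subsection{Escaping from a point}

We first show that one direction with $W>0$ is enough to drive the shadow away. The distance covered depends neither on $\lambda$ nor on the size $\tau$ of the initial displacement.

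\begin{lemma}[Escape]\label{l:escape}
Let $\bar y\in X$, $q:=P_K(\bar y)$ and $b\in F(\bar y)$, and suppose that $W(b-q)\ge w>0$. Let $D\ge\diam(B\cup\{q\})$ and $\kappa:=w/D^2$. Suppose that
\begin{equation*}
0<\tau\le\frac\kappa4,\qquad 0<\lambda\le\frac{\kappa\tau}8,\qquad y_0=\bar y+\tau R(b-q)+e,\qquad \|e\|\le\frac{\kappa D\tau}{32}.
\end{equation*}
Then every DR sequence starting at $y_0$ satisfies
\begin{equation*}
\|p_k-q\|\ge\frac{w^{3/2}}{10D^2}\qquad\text{for some } k\le\frac{\kappa}{4\lambda}.
\end{equation*}
\end{lemma}
\begin{proof}
Note that $\kappa\le1$. Put $t_k:=\tau+k\lambda$, $\beta_k:=z_k-q$ and $\pi_k:=p_k-q$. We only consider indices with $t_k\le\kappa/4$. Define
\begin{equation*}
m_k:=\frac1{t_k}\Big(\tau(b-q)+\lambda\sum_{j<k}\beta_j\Big)\in\conv B-q,\qquad e_k:=e-\lambda\sum_{j<k}\pi_j.
\end{equation*}
By \eqref{it:y},
\begin{equation}\label{e:repr}
y_k-\bar y=t_kRm_k+e_k.
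\end{equation}
From $\pi_{k+1}=(1-\lambda)\pi_k+\lambda P_L\beta_k$ we get $\|\pi_k\|\le\|e\|+Dt_k$, and so
\begin{equation}\label{e:err}
\|e_k\|\le2\|e\|+\tfrac12Dt_k^2.
\end{equation}

For $c\in B$ let $h(c):=\frac12\big(\|\bar y-c\|^2-d_B(\bar y)^2\big)\ge0$. The inclusion $z_k\in P_B(y_k)$ means that
\begin{equation*}
\ip{y_k-\bar y}{z_k-c}\ge h(z_k)-h(c),\quad\forall c\in B.
\end{equation*}
Now $q+m_k$ is a convex combination of $z_0,\ldots,z_{k-1}$ and of points of $P_B(\bar y)$, where $h$ vanishes. Averaging the last inequality with these weights gives
\begin{equation}\label{e:opt}
\ip{y_k-\bar y}{\beta_k-m_k}\ge h(z_k)-g_k,\qquad\text{where } g_k:=\frac{\lambda}{t_k}\sum_{j<k}h(z_j).
\end{equation}
Set $\theta_k:=\lambda/t_{k+1}$. Then $m_{k+1}-m_k=\theta_k(\beta_k-m_k)$ and $g_{k+1}-g_k=\theta_k(h(z_k)-g_k)$. Using \eqref{e:repr}, \eqref{e:opt} and $\|\beta_k-m_k\|\le D$, we obtain
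\begin{align*}
W(m_{k+1})-W(m_k)&\ge2\theta_k\ip{Rm_k}{\beta_k-m_k}-\theta_k^2D^2\\
&\ge\frac{2(g_{k+1}-g_k)}{t_k}-\frac{2D\theta_k\|e_k\|}{t_k}-\theta_k^2D^2.
\end{align*}
We sum these inequalities. The first terms have a nonnegative sum, by summation by parts, because $g_0=0$, $g_j\ge0$ and $1/t_j$ decreases. Furthermore,
\begin{equation*}
\sum_{j<k}\frac{\theta_j}{t_j}\le\frac1\tau,\qquad\sum_{j<k}\theta_jt_j\le t_k,\qquad\sum_{j<k}\theta_j^2\le\frac\lambda\tau.
\end{equation*}
Together with \eqref{e:err}, this yields
\begin{equation*}
W(m_k)\ge w-\frac{4D\|e\|}{\tau}-D^2t_k-\frac{D^2\lambda}{\tau}\ge w-\frac w8-\frac w4-\frac w8=\frac w2.
\end{equation*}
Hence $\|P_Lm_k\|\ge\sqrt{w/2}$. Since $\kappa D\le\sqrt w$, we deduce from \eqref{e:repr} and \eqref{e:err} that
\begin{equation*}
\|\pi_k\|\ge t_k\sqrt{w/2}-\tfrac1{16}\kappa Dt_k-\tfrac18\kappa Dt_k\ge\tfrac12t_k\sqrt w.
\end{equation*}
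The last admissible index has $t_k>\kappa/4-\lambda>\kappa/5$, which completes the proof.
\end{proof}

\subsection{The angle criterion}

\begin{theorem}[Characterization of traps]\label{t:angle}
Let $\bar y\in X$ and $q:=P_K(\bar y)$. Then $\bar y$ is a trap if and only if
\begin{equation}\label{crit}
q\in F(\bar y)\qquad\text{and}\qquad W(b-q)\le0,\quad\forall b\in F(\bar y).
\end{equation}
In that case, $\bar y$ is spurious if and only if $q\notin B$.
\end{theorem}
\begin{proof}
Since $B$ is finite, there is a closed ball $\Omega$ centered at $\bar y$ on which $P_B(y)\subseteq P_B(\bar y)$.

Suppose first that $q\notin F(\bar y)$. By separation, there are $n\in X$ and $c>0$ such that $\ip{n}{R(z-P_K(y))}\ge c$ for all $y$ in a ball around $\bar y$ and all $z\in P_B(y)$. Every DR sequence leaves that ball, so $\bar y$ is not a trap. If $W(b-q)>0$ for some $b\in F(\bar y)$, then Lemma~\ref{l:escape}, with $e=0$ and $\tau\to0$, shows that $\bar y$ is not a trap.

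Now assume \eqref{crit}. We verify the conditions of Lemma~\ref{l:test}. Let $Z:=P_B(\bar y)-q$ and $\sigma(v):=\max_{\beta\in Z}\ip{\beta}{v}$. Since $0\in\conv Z$, we have $\sigma\ge0$. For $y=\bar y+v\in\Omega$, the set $P_B(y)-q$ consists of the maximizers in the definition of $\sigma(v)$, and $\sigma(v)=\varphi(y)-\varphi(\bar y)-\ip{q}{v}$. Define
\begin{equation*}
V(y):=\sigma(v)+\tfrac12\|P_Lv\|^2.
\end{equation*}
Along a trajectory in $\Omega$, Lemma~\ref{l:identities} and \eqref{crit} give
\begin{equation*}
\dot V\le-\|P_Lv\|^2\qquad\text{and}\qquad\frac{d}{dt}\tfrac12W(v)=\sigma(v)-\|P_Lv\|^2.
\end{equation*}
Thus $V$ is nonincreasing and $\frac{d}{dt}\big(2V-\frac12W(v)\big)\le-V$. As $2V-\frac12W(v)$ is bounded on $\Omega$, condition (i) follows.

For condition (ii), consider a DR sequence with $y_j=\bar y+v_j\in\Omega$ and $V(y_j)\le\varepsilon\le1$ for $j\le k$. Below, $c>0$ and the implied constants depend only on $Z$ and $L$. We have $\|P_Lv_j\|\le\sqrt{2\varepsilon}$, so it remains to bound $u_j:=P_{L^\perp}v_j$. Let $\mathcal A:=P_{L^\perp}Z$. Then
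\begin{equation*}
u_{j+1}=u_j-\lambda a_j,\qquad\text{with } a_j:=P_{L^\perp}(z_j-q)\in\mathcal A,
\end{equation*}
and $0\le\sigma(v_j)\le\varepsilon$ implies
\begin{equation}\label{e:approx}
\max_{a\in\mathcal A}\ip{a}{u_j}\le O(\sqrt\varepsilon),\qquad\ip{a_j}{u_j}\ge-O(\sqrt\varepsilon).
\end{equation}
Let $\mathcal A_0$ consist of the points of $\mathcal A$ in the smallest face of $\conv\mathcal A$ containing $0$, and let $U:=\spa\mathcal A_0$. The origin lies in the relative interior of $\conv\mathcal A_0$, so $\max_{a\in\mathcal A_0}\ip{a}{u}\ge c\|P_Uu\|$ for all $u$. By \eqref{e:approx}, $\|P_Uu_j\|=O(\sqrt\varepsilon)$.

The component $\tilde u_j:=u_j-P_Uu_j$ changes only when $a_j\notin\mathcal A_0$. If such points exist, then there is a unit vector $n\perp U$ with $\ip{a}{n}\le-c$ on $\mathcal A\setminus\mathcal A_0$, because faces of polytopes are exposed. Each such step increases $\ip{n}{\tilde u_j}$ by at least $c\lambda$. Since $\ip{a_j}{\tilde u_j}\ge-O(\sqrt\varepsilon)$, it increases $\|\tilde u_j\|^2$ by at most $\lambda\mu$, where $\mu=O(\sqrt\varepsilon+\lambda)$. Therefore
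\begin{equation*}
\|\tilde u_k\|^2-\|\tilde u_0\|^2\le\frac\mu c\ip{n}{\tilde u_k-\tilde u_0}\le\frac\mu c\big(\|\tilde u_k\|+\|\tilde u_0\|\big).
\end{equation*}
Hence $\|\tilde u_k\|\le\|\tilde u_0\|+\mu/c$. This proves condition (ii), and $\bar y$ is a trap.

Finally, if $q\in B$, then a sequence starting at $\bar y$ has $p_0\in B\cap K$. If $q\notin B$, then nearby shadows are not in $B$. Moreover, no $z\in P_B(\bar y)$ lies in $K$, for otherwise $W(z-q)=\|z-q\|^2>0$. So the trap is spurious.
\end{proof}

\begin{remark}\label{r:angle}
Let $\bar y$ be an equilibrium and let $T:=\spa(F(\bar y)-q)$. Condition \eqref{crit} holds if $\|P_LP_T\|^2\le\frac12$, that is, if the smallest principal angle between $T$ and $L$ is at least $\pi/4$. Equivalently,
\begin{equation}\label{crit2}
2\|P_T\xi\|^2\le\|\xi\|^2,\quad\forall\xi\in L.
\end{equation}
This is also necessary when $q$ lies in the relative interior of $F(\bar y)$. For instance, let $K$ be a line in the plane and let $B$ consist of one point on each side of it. There is a trap exactly when the segment $\conv B$ crosses $K$ at an angle of at least $45^\circ$.
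\end{remark}

\subsection{Trapping sets}

An unstable equilibrium could conceivably be replaced by an arbitrarily small stable cycle. The next result excludes this.

\begin{theorem}[Small trapping sets contain traps]\label{t:sets}
There exists $\delta>0$, depending only on $B$ and $K$, such that every trapping set $S$ with $\diam P_K(S)\le\delta$ contains a trap.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of shadows of equilibria. Suppose that two equilibria $y,y'$, with shadows $q,q'$, have the same set $Z$ of nearest points. Then $y-y'\perp Z-Z$, and so $\|q-q'\|^2=\ip{y-y'}{q-q'}=0$. Hence $\Sigma$ is finite.

\emph{Step 1: time averages.} Let $S$ be trapping. By Fact~\ref{f:euler}, there is a trajectory $y:[0,+\infty[\to S$. Write $b(t)=\sum_{c\in B}\alpha_c(t)c$, where $\alpha(t)$ is a measurable probability vector supported on $P_B(y(t))$. Choose $T_n\to\infty$ such that the averages of $\alpha(t)$ over $[0,T_n]$ converge to some $\bar\alpha$, and set $m:=\sum_c\bar\alpha_cc$. As $y$ is bounded, the averages of $b-p$ tend to zero. Hence $m\in\conv P_K(S)$. Define
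\begin{equation*}
\gamma_{\bar\alpha}(y):=\frac12\sum_{c\in B}\bar\alpha_c\big(\|y-c\|^2-d_B(y)^2\big)\ge0.
\end{equation*}
Since $d_B(y(t))^2=\sum_c\alpha_c(t)\|y(t)-c\|^2$, we have
\begin{equation*}
\gamma_{\bar\alpha}(y(t))=\ip{y(t)-m}{b(t)-m}+\ip{m}{b(t)-m}+\frac12\sum_{c\in B}(\bar\alpha_c-\alpha_c(t))\|c\|^2.
\end{equation*}
The averages of the last two terms tend to zero. Thus \eqref{id2}, with $\bar y=m$, gives
\begin{equation}\label{e:avg}
\frac1{T_n}\int_0^{T_n}\Big(\gamma_{\bar\alpha}(y(t))-\|p(t)-m\|^2\Big)dt\to0.
\end{equation}

\emph{Step 2: for every $\varepsilon>0$, if $\diam P_K(S)$ is small enough, then $P_K(S)$ lies within $\varepsilon$ of a point of $\Sigma$.} Suppose that trapping sets $S_n$, with $\diam P_K(S_n)\to0$, violate this. Let $\bar\alpha^n$ be the vectors given by Step~1. By \eqref{e:avg}, there are $y_n\in S_n$ with $\gamma_{\bar\alpha^n}(y_n)\to0$. We may assume that $\bar\alpha^n$ converges to a probability vector with support $Z$ and mean $q$. Then $P_K(S_n)$ shrinks to $q$, and the points $y_n$ satisfy the system
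\begin{equation*}
P_K(y)=q,\qquad\|y-c\|^2-\|y-c'\|^2\le0\quad(c\in Z,\ c'\in B)
\end{equation*}
up to errors tending to zero. This system is linear in $y$, and the right-hand sides for which a finite linear system is solvable form a closed set. Hence it has a solution. That solution is an equilibrium, so $q\in\Sigma$, which is a contradiction.

\emph{Step 3: the sign of $W$.} By finiteness there is $w>0$ such that, for all $q\in\Sigma$ and nonempty $Z\subseteq B$, the maximum of $W(\cdot-q)$ over $\conv Z$ is either nonpositive or at least $2w$. Choose $\varepsilon\le1$ such that $|W(b-p)-W(b-q)|\le w$ whenever $b\in\conv B$, $q\in\Sigma$ and $\|p-q\|\le\varepsilon$. Let $D:=\diam B+1$, and choose $\delta<w^{3/2}/(10D^2)$ small enough for Step~2.

Let $S$ be trapping with $\diam P_K(S)\le\delta$, and let $q\in\Sigma$ be given by Step~2. We claim that
\begin{equation}\label{e:sign}
W(b-q)\le0,\quad\forall y\in S,\ \forall b\in F(y).
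\end{equation}
Otherwise, $W(b-P_K(y))\ge w$ for some $y\in S$ and $b\in F(y)$. By Lemma~\ref{l:escape}, there are DR sequences starting arbitrarily close to $y$, with arbitrarily small parameters, that reach distance at least $w^{3/2}/(10D^2)-\delta$ from $S$. This is impossible.

\emph{Step 4: conclusion.} Along the trajectory of Step~1, \eqref{id1} and \eqref{e:sign} give $\int_0^\infty\|p-q\|^2dt<\infty$. Hence $m=q$, and by \eqref{e:avg} the averages of $\gamma_{\bar\alpha}(y)+\|p-q\|^2$ tend to zero. By compactness, some $\bar y\in S$ has $\gamma_{\bar\alpha}(\bar y)=0$ and $P_K(\bar y)=q$. Then $\bar\alpha$ is supported on $P_B(\bar y)$, so $q\in F(\bar y)$. By \eqref{e:sign} and Theorem~\ref{t:angle}, $\bar y$ is a trap.
\end{proof}

\section{The case of Boolean feasibility problems}\label{s:bool}

Let $E$ be a finite set of variables, covered by subsets $E_1,\ldots,E_s$, and let $C_i\subseteq\{0,1\}^{E_i}$ be nonempty. Let $A\subseteq\R^E$ be the affine subspace obtained by fixing some of the variables, the \emph{clues}, to $0$ or $1$. We consider the problem
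\begin{equation}\label{bool}
\text{Find } x\in A\text{ such that } x|_{E_i}\in C_i\text{ for } i=1,\ldots,s.
\end{equation}
Put $X:=\prod_i\R^{E_i}$ and $\bj(x):=(x|_{E_i})_{i=1}^s$. Problem \eqref{bool} is equivalent to finding a point of $B\cap K$, where
\begin{equation}\label{BK}
B:=C_1\times\cdots\times C_s,\qquad K:=\bj(A).
\end{equation}
If every $E_i$ equals $E$, this is the reformulation of \cite[Proposition~4.3]{Campoy} for the sets $C_1,\ldots,C_s,A$, with $A$ merged into the diagonal. If there are no clues, it is Pierra's reformulation, or the ``divide and concur'' space of \cite{GE08} for general $E_i$.

Let $d_e$ be the number of sets $E_i$ containing $e$, let $d:=\max_ed_e$, and let $N:=\dim X$. If $\beta=(\beta_i)_i\in X$ vanishes on the clues, then
\begin{equation}\label{Wbool}
W(\beta)=2\sum_{f\in E}\frac1{d_f}\Big(\sum_{i:f\in E_i}\beta_{i,f}\Big)^2-\sum_{i=1}^s\|\beta_i\|^2.
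\end{equation}
The points of $P_{C_i}(y_i)$ are the maximizers of $\ip{\cdot}{y_i-\frac12\one_{E_i}}$ over $C_i$. Consequently, $F(y)$ is a product of faces of the polytopes $\conv C_i$.

\subsection{Matroid constraints}

\begin{theorem}[Absence of spurious traps]\label{t:matroid}
Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item every $C_i$ is a generalized matroid;
\item every $C_i$ is a delta-matroid, and $|E_i\cap E_j|\le1$ for $i\neq j$.
\end{enumerate}
Then the DR algorithm for \eqref{BK} has the following properties.
\begin{enumerate}
\item The shadows of the traps are exactly the points of $B\cap K$. In particular, no trap is spurious.
\item Let $\bar y$ be an equilibrium with shadow $q\notin B$, and set $w:=1/(4d)$ and $\kappa:=w/N$. For all $\tau\in{]0,\kappa/4]}$ and $\lambda\in{]0,\kappa\tau/8]}$, there is a ball of radius $\kappa\tau\sqrt N/32$, centered within $\tau\sqrt N$ of $\bar y$, from which every DR sequence satisfies $\|p_k-q\|\ge w^{3/2}/(10N)$ for some $k\le\kappa/(4\lambda)$.
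\item There is $\delta>0$ such that every trapping set $S$ with $\diam P_K(S)\le\delta$ contains a point whose shadow is in $B\cap K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar y$ be an equilibrium with shadow $q=\bj(\bar x)\notin B$. A Boolean point of $\conv B$ belongs to $B$, so $0<\bar x_e<1$ for some $e\in E$. We construct $b\in F(\bar y)$ with $W(b-q)\ge1/(4d)$. Exchanging $0$ and $1$ in all coordinates preserves the hypotheses, so we may assume that $\theta:=1-\bar x_e\ge\frac12$.

Let $G_i$ be the smallest face of $\conv C_i$ containing $\bar x|_{E_i}$. Then $\prod_iG_i\subseteq F(\bar y)$. Every coordinate at which $\bar x$ is integral, and in particular every clue, is constant on $G_i$.

Fix $i$ with $e\in E_i$, and write $\bar x|_{E_i}$ as a convex combination of vertices of $G_i$. Those with $v_e=0$ carry total weight $\theta$. Such a vertex $v$ does not maximize the $e$th coordinate over $G_i$, so it is adjacent in $G_i$ to a vertex $v'$ with $v'_e=1$. In case (a), $v'-v$ is $\one_e$ or $\one_e-\one_f$. In case (b), it may also be $\one_e+\one_f$. Replacing each such $v$ by $v'$ in the convex combination gives a point
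\begin{equation*}
b_i=\bar x|_{E_i}+\theta\one_e-\nu_i\in G_i,\qquad\text{with}\quad\nu_{i,e}=0,\quad\|\nu_i\|\le\theta.
\end{equation*}
For the indices with $e\notin E_i$, put $b_i:=\bar x|_{E_i}$ and $\nu_i:=0$.

In case (a) the vectors $\nu_i$ are nonnegative, and in case (b) their supports are disjoint. In both cases $(\sum_i\nu_{i,f})^2\ge\sum_i\nu_{i,f}^2$ for every $f$. Hence \eqref{Wbool} gives
\begin{align*}
W(b-q)&\ge2d_e\theta^2+\frac2d\sum_i\|\nu_i\|^2-d_e\theta^2-\sum_i\|\nu_i\|^2\\
&=\sum_{i:e\in E_i}\Big(\theta^2-\Big(1-\frac2d\Big)\|\nu_i\|^2\Big)\ge d_e\theta^2\min\Big\{1,\frac2d\Big\}\ge\frac1{4d}.
\end{align*}

(i): By Theorem~\ref{t:angle}, the shadow of a trap lies in $B\cap K$. Conversely, every $q\in B\cap K$ is a trap, since $F(q)=\{q\}$.

(ii): Apply Lemma~\ref{l:escape} with $D=\sqrt N$.

(iii): Combine (i) with Theorem~\ref{t:sets}.
\end{proof}

\begin{example}[Exact cover and Sudoku]\label{ex:sudoku}
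Let $C_i\subseteq\{0,1\}^E$ consist of the vectors with exactly one $1$ in each block of a partition of $E$. The binary model of Sudoku in \cite{ABT14,Campoy} has four such sets, together with the clue set $A$. Fractional equilibria occur naturally: if $x\in A\cap\bigcap_i\conv C_i$ has entries in $\{0,\frac12,1\}$, then $\bj(x)$ is an equilibrium. By Theorem~\ref{t:matroid}, no fractional equilibrium is a trap, whatever the puzzle and the size of the grid.
\end{example}

\begin{example}[Satisfiability and parity checks]
Given a formula in conjunctive normal form, introduce one variable for each literal. Require exactly one of each complementary pair, and at least one literal of each clause. These are cardinality constraints, so every satisfiability problem has a formulation of linear size without spurious traps. Case (b) covers the direct formulation when two clauses share at most one variable. It also covers systems of parity checks whose Tanner graph has no cycle of length four.
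\end{example}

\subsection{All other constraints}

A \emph{copy} of a set $C\subseteq\{0,1\}^I$ is the constraint obtained by applying $C$ to $|I|$ distinct variables. The constraints \emph{1-in-3} and \emph{2-in-3} require three variables to have sum $1$ and $2$, respectively. A variable is \emph{private} if it occurs in only one constraint.

\begin{theorem}[Construction of spurious traps]\label{t:converse}
Suppose that the nonempty set $C\subseteq\{0,1\}^I$ is not a generalized matroid. Then there is a solvable problem \eqref{bool}, without clues and consisting of copies of $C$, 1-in-3 and 2-in-3, for which the DR algorithm has a spurious trap.
\end{theorem}
\begin{proof}
The polytope $\conv C$ has an edge $[u,v]$ with $v-u=\one_{I_+}-\one_{I_-}$, where $I_+$ and $I_-$ are disjoint and their sizes $a_\pm:=|I_\pm|$ satisfy $a_+\ge\max\{2,a_-\}$. Let $\ell:=a_++a_-$ and $M:=\max\{4,a_+\}$.

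\emph{The problem.} Take disjoint sets $E_+$ and $E_-$ of $M$ variables each. If $a_-=0$, omit $E_-$ and all terms that refer to it. For each pair of injections $I_+\to E_+$ and $I_-\to E_-$, impose a copy of $C$, with private variables in the remaining positions. The number $m$ of these copies is divisible by $M(M-1)$. On each unordered pair in $E_+$ impose $a_+m/(M(M-1))$ copies of 1-in-3, each with a private third variable. On each unordered pair in $E_-$ impose, in the same way, $a_-m/(M(M-1))$ copies of 2-in-3. We call these the \emph{pair constraints}. Each variable of $E_\pm$ occurs in $a_\pm m/M$ copies of $C$ and in equally many pair constraints.

There is a solution: take $0$ on $E_+$ and $1$ on $E_-$, complete each copy of $C$ to $u$, and give the third variables the value $1$ in 1-in-3 and $0$ in 2-in-3.

\emph{The equilibrium.} Consider the face of $\conv C$ on which the coordinates outside $I_+\cup I_-$ agree with $u$. Let $n\in\R^{I_+\cup I_-}$ expose $[u,v]$ within this face, and let $\bar n_\pm$ be the mean of $n$ over $I_\pm$. For small $\varepsilon>0$, define $\bar y$ as follows.
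\begin{itemize}
\item On a copy of $C$, it equals $\frac12+\varepsilon n_e$ at $e\in I_+\cup I_-$, and $u_e$ elsewhere.
\item On a copy of 1-in-3, it equals $(\frac12-\varepsilon\bar n_+,\frac12-\varepsilon\bar n_+,0)$.
\item On a copy of 2-in-3, it equals $(\frac12-\varepsilon\bar n_-,\frac12-\varepsilon\bar n_-,1)$.
\end{itemize}
The nearest points in these three cases are $\{u,v\}$, $\{(1,0,0),(0,1,0)\}$ and $\{(1,0,1),(0,1,1)\}$. The terms in $\varepsilon$ cancel when the copies of a variable are averaged. So the shadow $q$ equals $\frac12$ on $E_+\cup E_-$, and on each constraint it is the midpoint of the two nearest points. Thus $\bar y$ is an equilibrium with $q\notin B$.

\emph{The angle.} By Theorem~\ref{t:angle} and Remark~\ref{r:angle}, it suffices to check \eqref{crit2} for $\xi=\bj(x)$. Private variables contribute only to the right-hand side, so we may set them to zero. Let $\mu_\pm$ and $\varsigma_\pm$ be the mean and the variance of $x$ under the uniform distribution on $E_\pm$.

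A copy of $C$ contributes $\sum x_e^2-\frac2\ell(\sum_+x_e-\sum_-x_e)^2$ to $\|\xi\|^2-2\|P_T\xi\|^2$. Here $\sum_\pm$ runs over the image of $I_\pm$, and $\sum$ over both images. By the variance formula for sampling without replacement, the average contribution of these $m$ copies is
\begin{equation*}
\sum_\pm a_\pm(\mu_\pm^2+\varsigma_\pm)-\frac2\ell\Big((a_+\mu_+-a_-\mu_-)^2+\sum_\pm a_\pm\varsigma_\pm\frac{M-a_\pm}{M-1}\Big).
\end{equation*}
A pair constraint on $\{e,f\}\subseteq E_\pm$ contributes $x_e^2+x_f^2-(x_e-x_f)^2=2x_ex_f$. There are $a_\pm m/2$ of them, with average contribution $2(\mu_\pm^2-\varsigma_\pm/(M-1))$. Altogether,
\begin{align*}
\frac{\|\xi\|^2-2\|P_T\xi\|^2}{m}={}&2\Big(a_+\mu_+^2+a_-\mu_-^2-\frac{(a_+\mu_+-a_-\mu_-)^2}{\ell}\Big)\\
&+\sum_\pm\frac{a_\pm\varsigma_\pm}{M-1}\Big(M-2-\frac2\ell(M-a_\pm)\Big).
\end{align*}
The first line is nonnegative by the Cauchy--Schwarz inequality. The term for $+$ is nonnegative because $\ell\ge a_+\ge2$. If $a_-\ge1$, then $\ell\ge3$, and the term for $-$ is nonnegative because $\frac23(M-1)\le M-2$.
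\end{proof}

Theorems~\ref{t:matroid} and~\ref{t:converse} combine into the announced classification.

\begin{corollary}[Classification of Boolean constraints]\label{c:class}
Let $\Gamma$ be a collection of nonempty Boolean constraints that contains 1-in-3 and 2-in-3. The following are equivalent.
\begin{enumerate}
\item No problem \eqref{bool} built from copies of members of $\Gamma$ has a spurious trap.
\item No solvable problem of this kind has a spurious trap.
\item Every member of $\Gamma$ is a generalized matroid.
\end{enumerate}
\end{corollary}

\section{Application to the order of the sets}\label{s:order}

Let $C_1,\ldots,C_{r-1}\subseteq\{0,1\}^E$ be given by partitions, as in Example~\ref{ex:sudoku}, and let $C_r$ be the clue set. There are $r+1$ formulations of \eqref{prob} in \cite{Campoy}. Pierra's takes $B=C_1\times\cdots\times C_r$ and lets $K$ be the diagonal. The reduced formulation that \emph{merges} $C_j$ takes $B=\prod_{i\ne j}C_i$ and $K=\{(x,\ldots,x):x\in C_j\}$. By \cite[Proposition~4.3]{Campoy}, its DR iteration reads
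\begin{equation}\label{it:hub}
\begin{gathered}
p_k\in P_{C_j}\Big(\frac1{r-1}\sum_{i\ne j}x_{i,k}\Big),\qquad z_{i,k}\in P_{C_i}(2p_k-x_{i,k}),\\
x_{i,k+1}=x_{i,k}+\lambda(z_{i,k}-p_k)\qquad(i\ne j).
\end{gathered}
\end{equation}
By Theorem~\ref{t:matroid}, merging $C_r$ never produces a spurious trap. No other formulation shares this guarantee.

\begin{theorem}[The order of the sets]\label{t:order}
There is a solvable problem of the above form, with $r=8$ and $20$ variables, such that the following hold.
\begin{enumerate}
\item The formulation that merges the affine set $C_8$ has no spurious trap.
\item Each of the seven formulations that merge a finite set has a spurious trap.
\item Pierra's formulation has a spurious trap.
\end{enumerate}
\end{theorem}
\begin{proof}
Decompose the complete graph on eight vertices into perfect matchings $M_1,\ldots,M_7$, and let $g_{i,1},\ldots,g_{i,4}$ be the edges of $M_i$. The variables are the eight vertices, together with $o_t,f_t,f'_t$ for $t=1,\ldots,4$. The $i$th partition has the blocks
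\begin{align*}
&g_{i,t}\cup\{f_t\}\quad\text{and}\quad\{o_t,f_t'\},\qquad\text{if } i\le3,\\
&g_{i,t}\cup\{f'_t\}\quad\text{and}\quad\{o_t,f_t\},\qquad\text{if } i\ge4,
\end{align*}
for $t=1,\ldots,4$. There are no clues, so $C_8=\R^E$. Setting all $f_t$ and $f'_t$ to $1$, and all other variables to $0$, gives a solution. No solution vanishes on all $f_t$ and $f'_t$, since no set of vertices meets every edge of a triangle exactly once.

Let $q$ equal $\frac12$ on the vertices, $1$ on the $o_t$, and $0$ elsewhere. Let $T_i$ be the space of vectors that are supported on the vertices and sum to zero on each edge of $M_i$, and put $Q_i:=\Id-P_{T_i}$. On the vertex coordinates, $Q_i$ averages over the edges of $M_i$. Therefore, on those coordinates,
\begin{equation}\label{e:K8}
\sum_{i=1}^7Q_i=3\Id+\tfrac12\one\one^\top,\qquad\sum_{i=1}^7P_{T_i}=4\Id-\tfrac12\one\one^\top.
\end{equation}

(i): This follows from Theorem~\ref{t:matroid}.

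(ii): Fix $j\le7$ and let $\mathcal I:=\{1,\ldots,7\}\setminus\{j\}$. Put $\bar x_8:=q$. For $i\in\mathcal I$, let $\bar x_i$ vanish on the vertices and on the $o_t$. On $f_t$ and $f'_t$, let it equal $\frac1{10}$ if the block of that variable in the $i$th partition contains an edge, and $-1$ otherwise. Then $\sum_{i\ne j}\bar x_i$ is at most $-\frac85$ on every $f_t$ and $f'_t$.

Let $\lambda\le\eta\le\frac1{200}$ and $\|x_0-\bar x\|_\infty\le\eta$. Write $v_{i,k}$ for the restriction of $x_{i,k}-\bar x_i$ to the vertices, and set $S_k:=\lambda\sum_{l<k}(p_l-q)$. We prove by induction that
\begin{equation}\label{e:ind}
\|S_k\|_\infty\le14\eta,\qquad\|v_{8,k}-S_k\|_\infty\le14\eta,\qquad\|v_{i,k}\|_\infty\le16\eta\quad(i\in\mathcal I),
\end{equation}
where $S_k\in T_j$, and that all other coordinates of $x_k$ stay within $\eta$ of $\bar x$.

Suppose that this holds up to step $k$. Each projection onto a finite set selects a largest entry in every block. Hence, at all steps $l\le k$, the points $p_l$ and $z_{i,l}$ ($i\in\mathcal I$) select every $o_t$ and no $f_t$ or $f'_t$. In particular, $p_l-q\in T_j$ and $z_{i,l}-q\in T_i$. Off the vertices, $x_i$ is thus constant for $i\in\mathcal I$, while $x_{8,l+1}=(1-\lambda)x_{8,l}+\lambda p_l$ approaches $q$.

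Consider an edge of $M_i$, with $i\in\mathcal I$. If $p_l$ selects exactly one endpoint, then $z_{i,l}$ selects the same one and nothing changes on this edge. Otherwise, $z_{i,l}$ selects an endpoint where $x_{i,l}$ is smallest, and the difference between the two entries changes by $\lambda$ in the direction of zero. That difference therefore never exceeds $2\eta$ in absolute value. Consequently, for $l\le k+1$,
\begin{equation}\label{e:vi}
\|P_{T_i}v_{i,l}\|_\infty\le\eta,\qquad Q_iv_{i,l}=Q_iv_{i,0}-Q_iS_l.
\end{equation}
Since $S_k\in T_j$, \eqref{e:K8} gives $\sum_{i\in\mathcal I}Q_iS_k=3S_k$. Together with \eqref{e:ind} and \eqref{e:vi}, this shows that
\begin{equation*}
\Big\|\sum_{i\ne j}v_{i,k}+2S_k\Big\|_\infty\le12\eta+14\eta=26\eta.
\end{equation*}
If $S_k$ exceeds $13\eta$ at one endpoint of an edge of $M_j$, it follows that $p_k$ selects the other endpoint. The entries of $S_k$ on that edge then move toward zero. As each entry changes by $\lambda/2$, we get $\|S_{k+1}\|_\infty\le14\eta$. The second bound in \eqref{e:ind} follows from
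\begin{equation*}
v_{8,k+1}-S_{k+1}=(1-\lambda)(v_{8,k}-S_k)-\lambda S_k,
\end{equation*}
and the third from \eqref{e:vi}. This completes the induction. Hence $\bar x$ is a trap. It is spurious because $p_k$ and $z_{i,k}$ ($i\in\mathcal I$) never select any $f_t$ or $f'_t$.

(iii): We use the variable $y$ and apply Lemma~\ref{l:test} at $\bar y:=(q,\ldots,q)$. Write $v_i:=y_i-q$ and $\pi:=\frac18\sum_iv_i$. On a small ball $\Omega$ around $\bar y$, the components of a point of $F(y)$ are $y_8$ and $q+\beta_i$ for $i\le7$. Here $\beta_i\in T_i$ is a subgradient at $v_i$ of
\begin{equation*}
\sigma_i(v_i):=\frac12\sum_{\{a,a'\}\in M_i}|v_{i,a}-v_{i,a'}|\ge\frac1{\sqrt2}\|P_{T_i}v_i\|.
\end{equation*}
With $\beta:=\sum_{i\le7}\beta_i$ and $\omega:=\frac14(\beta+v_8)-\pi$, the flow \eqref{flow} is
\begin{equation}\label{e:pierra}
\dot v_i=\omega-\beta_i\quad(i\le7),\qquad\dot v_8=\omega-v_8,
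\end{equation}
and $\dot\pi=\frac18(\beta+v_8)-\pi$. Introduce $\chi:=8\pi-2v_8$ and $\zeta:=v_8-2\pi$, which determine $\pi$ and $v_8$ linearly, and let $\sigma:=\sum_{i\le7}\sigma_i(v_i)$. Then
\begin{gather*}
\dot\chi=\tfrac12\beta-\tfrac14\chi+2\zeta,\qquad\dot\zeta=-\tfrac14\chi-\tfrac32\zeta,\\
\dot\sigma=\tfrac14\|\beta\|^2-\sum_{i\le7}\|\beta_i\|^2-\tfrac18\ip{\beta}{\chi}.
\end{gather*}
By \eqref{e:K8}, $\|\beta\|^2=\sum_i\ip{\beta_i}{P_{T_i}\beta}\le2\|\beta\|(\sum_i\|\beta_i\|^2)^{1/2}$, so $\|\beta\|^2\le4\sum_i\|\beta_i\|^2$. Hence $V:=\sigma+\frac18\|\chi\|^2+\|\zeta\|^2$ satisfies
\begin{equation*}
\dot V\le-\tfrac1{16}\|\chi\|^2-3\|\zeta\|^2.
\end{equation*}
This bounds the integral of $\|\chi\|^2+\|\zeta\|^2$ along trajectories in $\Omega$. By \eqref{id2}, we have $\frac{d}{dt}\frac12W(y-\bar y)=\sigma+\|v_8\|^2-8\|\pi\|^2$, which then bounds the integral of $\sigma$. Condition (i) of Lemma~\ref{l:test} follows.

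For condition (ii), note that $V\le\varepsilon$ makes $\pi$, $v_8$ and all $P_{T_i}v_i$ of size $O(\sqrt\varepsilon)$. A DR sequence is an Euler scheme for \eqref{e:pierra}, and $Q_i\beta_i=0$. Thus
\begin{equation*}
Q_i(v_{i,k}-v_{8,k})=Q_i(v_{i,0}-v_{8,0})+Q_iY_k,\qquad\text{where } Y_k:=\lambda\sum_{l<k}v_{8,l}.
\end{equation*}
It follows that $v_{i,k}=Q_iY_k+O(\sqrt\varepsilon+\eta)$. We sum over $i\le7$. Since $\sum_{i\le7}v_{i,k}=8\pi_k-v_{8,k}$ and $\sum_iQ_i\succeq3\Id$, we obtain $Y_k=O(\sqrt\varepsilon+\eta)$. So every $v_{i,k}$ obeys the same bound, and $\bar y$ is a trap. It is spurious because the shadows stay near a fractional point, and $z_{1,k}$ never selects any $f_t$ or $f'_t$.
\end{proof}

We close with a comment on what remains open.

\begin{remark}[Scope of the results]
Theorem~\ref{t:order} shows that the order found by experiment in \cite[Remark~6.1]{Campoy} is the only one that is guaranteed to be free of spurious traps. It also shows that the reduced reformulation can have a qualitative advantage over Pierra's. It does not identify the cause of the particular failures reported there, which were observed on Sudoku with $\lambda=1$. For a fixed $\lambda$, Theorem~\ref{t:matroid} does not exclude small cycles whose basins shrink to zero with $\lambda$. The constant $\delta$ in Theorem~\ref{t:matroid}(iii) is not explicit, and trapping sets with larger shadows are not ruled out. Describing those sets is the next obstacle to a convergence theory for the DR algorithm on matroid constraints.
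\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{Anosov} Anosov, D.V.: On stability of equilibrium states of relay systems. Avtomat. i Telemekh. 20, 135--149 (1959)
\bibitem{ABT14} Arag\'on Artacho, F.J., Borwein, J.M., Tam, M.K.: Recent results on Douglas--Rachford methods for combinatorial optimization problems. J. Optim. Theory Appl. 163, 1--30 (2014)
\bibitem{ABT16} Arag\'on Artacho, F.J., Borwein, J.M., Tam, M.K.: Global behavior of the Douglas--Rachford method for a nonconvex feasibility problem. J. Global Optim. 65, 309--327 (2016)
\bibitem{ACT20} Arag\'on Artacho, F.J., Campoy, R., Tam, M.K.: The Douglas--Rachford algorithm for convex and nonconvex feasibility problems. Math. Methods Oper. Res. 91, 201--240 (2020)
\bibitem{BDL19} Bauschke, H.H., Dao, M.N., Lindstrom, S.B.: The Douglas--Rachford algorithm for a hyperplane and a doubleton. J. Global Optim. 74, 79--93 (2019)
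\bibitem{BN14} Bauschke, H.H., Noll, D.: On the local convergence of the Douglas--Rachford algorithm. Arch. Math. 102, 589--600 (2014)
\bibitem{BL70} Block, H.D., Levin, S.A.: On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc. 26, 229--235 (1970)
\bibitem{Bouchet} Bouchet, A.: Greedy algorithm and symmetric matroids. Math. Program. 38, 147--159 (1987)
\bibitem{Campoy} Campoy, R.: A product space reformulation with reduced dimension for splitting algorithms. Comput. Optim. Appl. 83, 319--348 (2022). arXiv:2107.12355
\bibitem{Elser18} Elser, V.: The complexity of bit retrieval. IEEE Trans. Inform. Theory 64, 412--428 (2018)
\bibitem{ERT07} Elser, V., Rankenburg, I., Thibault, P.: Searching with iterated maps. Proc. Natl. Acad. Sci. USA 104, 418--423 (2007)
\bibitem{Filippov} Filippov, A.F.: Differential Equations with Discontinuous Righthand Sides. Kluwer, Dordrecht (1988)
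\bibitem{FW56} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 95--110 (1956)
\bibitem{Fujishige} Fujishige, S.: Submodular Functions and Optimization, 2nd edn. Elsevier, Amsterdam (2005)
\bibitem{GGMS} Gelfand, I.M., Goresky, R.M., MacPherson, R.D., Serganova, V.V.: Combinatorial geometries, convex polyhedra, and Schubert cells. Adv. Math. 63, 301--316 (1987)
\bibitem{GE08} Gravel, S., Elser, V.: Divide and concur: a general approach to constraint satisfaction. Phys. Rev. E 78, 036706 (2008)
\bibitem{Lal} Krishan Lal, M.: The flow-limit of reflect-reflect-relax: existence, stability, and discrete-time behavior. arXiv:2512.23843
\bibitem{MS96} Monderer, D., Shapley, L.S.: Fictitious play property for games with identical interests. J. Econom. Theory 68, 258--265 (1996)
\bibitem{Novikoff} Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata, vol.~12, pp.~615--622 (1962)
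\bibitem{Pierra} Pierra, G.: Decomposition through formalization in a product space. Math. Program. 28, 96--115 (1984)
\bibitem{Schrijver} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
\bibitem{Tardos} Tardos, \'E.: Generalized matroids and supermodular colourings. In: Matroid Theory (Szeged, 1982), pp.~359--382. North-Holland, Amsterdam (1985)
\bibitem{TL20} Tovey, R., Liang, J.: The fun is finite: Douglas--Rachford and Sudoku puzzle -- finite termination and local linear convergence. arXiv:2009.04018
\end{thebibliography}

\end{document}
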